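\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\textsf{WARP}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\cl}{\operatorname{cl}}

\title{\bf The Complexity of Boolean Set Theory with a Choice Correspondence: From NP to 2EXPTIME}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A choice correspondence selects a nonempty part of each menu of alternatives. The language $\BSTC$ adds a symbol for such a map to quantifier-free Boolean set theory with singletons. Cantone, Giarlotta and Watson placed its satisfiability problem in NEXPTIME when the choice obeys the contraction axiom $(\alpha)$ or the weak axiom of revealed preference, and proved NP-completeness for a constant number of choice terms. We show that both problems are NP-complete without this restriction. We then determine the complexity under every combination of $(\alpha)$ with the expansion axiom $(\gamma)$ and the replacement axiom $(\rho)$. Over arbitrary universes, satisfiability is NP-complete for $(\alpha,\rho)$, PSPACE-complete for $(\rho)$ and for $(\alpha,\gamma,\rho)$, EXPTIME-complete for $(\alpha,\gamma)$, NEXPTIME-complete for $(\gamma)$, and 2EXPTIME-complete for $(\gamma,\rho)$. The proofs rest on characterizations of the partial choices with finitely many menus that extend to total choices obeying these axioms. For $(\rho)$, this extension problem is already PSPACE-complete on explicitly listed data.

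\medskip
\noindent\textbf{Keywords:} Satisfiability; computational complexity; choice; axioms of choice consistency; lifting.
\end{abstract}

\section{Introduction}

This paper studies the cost of automated reasoning in rational choice theory. An agent is described by a map $c$ that selects a nonempty subset $c(B)$ from each menu $B$. Following Samuelson~\cite{Sam38}, the coherence of such behavior is expressed by axioms that compare the selections made from different menus. We consider
\begin{itemize}[nosep]
\item the contraction axiom $(\alpha)$ of Chernoff~\cite{Che54};
\item the expansion axioms $(\beta)$ and $(\gamma)$ of Sen~\cite{Sen71};
\item the replacement axiom $(\rho)$ of Cantone, Giarlotta, Greco and Watson~\cite{CGGW16}.
\end{itemize}
Together, $(\alpha)$ and $(\beta)$ amount to the weak axiom of revealed preference (\WARP).

Cantone, Giarlotta and Watson~\cite{CGW17} introduced the quantifier-free set language $\BSTC$, which has a symbol for $c$. They proved that satisfiability is NP-complete when $c$ is unconstrained or obeys $(\beta)$. Under $(\alpha)$ and under \WARP\ they obtained a NEXPTIME bound, which drops to NP if the number of choice terms is constant. They proposed the combinations of $(\alpha)$ with $(\gamma)$ and $(\rho)$ for further study. Cantone, Giarlotta, Maugeri and Watson~\cite{CGMW23} later gave a small model property and a decision procedure for rationalizable choices. We know of no matching bounds in the literature for any of these remaining cases.

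We remove the restriction on choice terms, settle the proposed combinations, and also treat $(\gamma)$ and $(\rho)$ in the absence of $(\alpha)$.

\begin{maintheorem}
Over arbitrary universes, and with no bound on the number of choice terms, satisfiability of $\BSTC$-formulae is complete for the following classes under polynomial-time reductions.
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Axioms imposed on the choice & Class & \\ \hline
$(\alpha)$;\quad \WARP;\quad $(\alpha,\rho)$ & NP & Theorem~\ref{thm:NP}\\
$(\rho)$;\quad $(\alpha,\gamma,\rho)$ & PSPACE & Theorems~\ref{thm:R} and~\ref{thm:AG}\\
$(\alpha,\gamma)$ & EXPTIME & Theorem~\ref{thm:AG}\\
$(\gamma)$ & NEXPTIME & Theorem~\ref{thm:G}\\
$(\gamma,\rho)$ & 2EXPTIME & Theorem~\ref{thm:GR}\\ \hline
\end{tabular}
\end{center}
\end{maintheorem}

Since \WARP\ implies $(\gamma)$ and $(\rho)$, this theorem and the two cases settled in~\cite{CGW17} cover thirteen of the sixteen subsets of $\{\alpha,\beta,\gamma,\rho\}$. The subsets $\{\beta,\gamma\}$, $\{\beta,\rho\}$ and $\{\beta,\gamma,\rho\}$ remain open. The row for $(\alpha,\gamma)$ also gives the exact complexity of the problem decided in~\cite{CGMW23}. Most of the work goes into the three cases without $(\alpha)$, where choices need not come from a preference relation.

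From~\cite{CGW17} we take the use of places and the plan of first solving a \emph{lifting problem}, that is, deciding which partial choices extend to total ones. Polynomial models are known for related preference-based conditional logics, by work of Friedman and Halpern~\cite{FH94} and of Rozplokhas~\cite{Roz24}. A conditional bounds a choice set from above, whereas $\BSTC$ can also demand that all members of a set be chosen. Our lower bounds depend on such demands. Other borrowed techniques are credited where they occur.

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:lift} solves the lifting problems, and Section~\ref{sec:sat} derives the complexity bounds. Section~\ref{sec:concl} lists what is left open.

\section{Preliminaries on choice theory}\label{sec:prelim}

Let $U$ be a nonempty set, possibly infinite. We call its members \emph{points} and its nonempty subsets \emph{menus}.

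\begin{definition}
A \emph{total choice} on $U$ assigns to each menu $B$ a nonempty set $c(B)\subseteq B$. The axioms below are quantified over all menus.
\begin{center}
\begin{tabular}{ll}
$(\alpha)$ & If $A\subseteq B$, then $A\cap c(B)\subseteq c(A)$.\\
$(\beta)$ & If $A\subseteq B$ and $c(A)\cap c(B)\ne\emptyset$, then $c(A)\subseteq c(B)$.\\
$(\gamma)$ & $c(A)\cap c(B)\subseteq c(A\cup B)$.\\
$(\rho)$ & If $c(B)\subseteq A\subseteq B$, then $c(A)\subseteq c(B)$.\\
\WARP & If $A\subseteq B$ and $A\cap c(B)\neq\emptyset$, then $c(A)=A\cap c(B)$.
\end{tabular}
\end{center}
\end{definition}

In~\cite{CGW17}, axiom $(\rho)$ says that $c(A)\not\subseteq c(A\cup A')$ implies $A'\cap c(A\cup A')\neq\emptyset$. The two forms are equivalent: take $A'=B\setminus A$ in one direction and $B=A\cup A'$ in the other. Our form is often called Aizerman's axiom.

\WARP\ is equivalent to the conjunction of $(\alpha)$ and $(\beta)$~\cite{Sen71}. It gives $(\rho)$ directly, and it gives $(\gamma)$ because $c(A\cup B)$ meets $A$ or $B$. On a finite universe it holds exactly when $c$ selects the greatest elements of a total preorder~\cite{Arr59}.

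A relation $\prec$ is \emph{Noetherian} if there is no infinite sequence $x_0\prec x_1\prec\cdots$. We write $\max_\prec B$ for the set of $x\in B$ such that no $y\in B$ has $x\prec y$. A total choice is \emph{rationalizable} if it equals $\max_\prec$ for some $\prec$, which is then necessarily Noetherian. Such a choice satisfies $(\alpha)$ and $(\gamma)$. If $\prec$ is transitive, the choice is \emph{quasi-transitively rationalizable}. It then satisfies $(\rho)$ too, since every rejected point of a menu lies below a chosen one.

To handle infinite universes we use the following device.

\begin{definition}
Let $c$ be a total choice and $A$ a menu. Well-order $A$ by transfinite recursion, at each stage removing a point that $c$ chooses from what is left. The \emph{tail} $\tau_A(x)$ consists of $x$ and all later points.
\end{definition}

Thus $x\in c(\tau_A(x))$, the set $A$ is itself a tail, and every nonempty family of tails of $A$ has a largest member.

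\section{Liftings}\label{sec:lift}

A formula mentions only finitely many menus, so we present partial choices as finite lists. Write $[k]=\{1,\dots,k\}$, where $k\ge1$.

\begin{definition}
A \emph{table} on $U$ is a list $(A_i,C_i)_{i\in[k]}$ with $\emptyset\ne C_i\subseteq A_i\subseteq U$. For a set $\F$ of axioms, an \emph{$\F$-lifting} of the table is a total choice $c$ on $U$ that satisfies $\F$ and has $c(A_i)=C_i$ for all $i$.
\end{definition}

Throughout this section a table is fixed. The letters $I,J$ denote nonempty subsets of $[k]$, and
\[
A_J=\bigcap_{j\in J}A_j,\qquad C_J=\bigcap_{j\in J}C_j,\qquad \up(B)=\{j\in[k]:B\subseteq A_j\}.
\]

\subsection{Lifting of $(\alpha)$ and of $(\alpha,\rho)$}

The criterion for $(\alpha)$ in~\cite{CGW17} leads to exponentially many nonemptiness conditions. One short sequence of points can replace them all.

Call a finite sequence of points \emph{consistent} if, whenever it meets $A_i$, its first entry in $A_i$ belongs to $C_i$. Call it \emph{complete} if it is consistent and meets every $A_i$. A concatenation of consistent sequences is consistent. The greedy construction below resembles the enumeration procedure of de Clippel and Rozen~\cite{dCR21}, and the lifting in (ii) has the form studied by Aizerman and Malishevski~\cite{AM81}.

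\begin{theorem}\label{lift:A}
Consider the following conditions.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item There is a complete sequence $s$ of length at most $k$.
\item If $A_i\subseteq A_j$, then $A_i\cap C_j\subseteq C_i$.
\item For each $j$ there is a sequence $s_j$ of fewer than $k$ points outside $A_j$ such that $s_jx$ is consistent for every $x\in C_j$.
\end{enumerate}
Then {\upshape(i)} an $(\alpha)$-lifting exists if and only if {\upshape(a)} and {\upshape(b)} hold, and {\upshape(ii)} an $(\alpha,\rho)$-lifting exists if and only if {\upshape(a)} and {\upshape(c)} hold.
\end{theorem}

\begin{proof}
For necessity, let $c$ be an $(\alpha)$-lifting. Condition (b) is an instance of $(\alpha)$. Fix a set $N$ and build a sequence as follows. Let $B$ be the union of the $A_i$ not yet met. As long as $B\ne\emptyset$ and $c(B)\not\subseteq N$, append a point of $c(B)\setminus N$ and update $B$. By $(\alpha)$ the sequence stays consistent, and each entry meets a new $A_i$.

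Taking $N=\emptyset$ gives (a). With $N=A_j$, the menu $A_j$ is never met, so the process stops with $c(B)\subseteq A_j\subseteq B$. If $(\rho)$ holds, then $C_j\subseteq c(B)$, and (c) follows from $(\alpha)$.

For sufficiency in (i), use the extension of~\cite{CGW17}:
\[
c(B)=B\setminus\bigcup\{A_i\setminus C_i:A_i\subseteq B\}.
\]
It satisfies $(\alpha)$, and $c(A_j)=C_j$ by (b). If $s$ misses $B$, then $B$ includes no $A_i$ and $c(B)=B$. Otherwise let $y$ be the first entry of $s$ in $B$. It is also the first entry in each $A_i\subseteq B$ that contains it, so $y\in c(B)$. Hence $c(B)$ is never empty.

For sufficiency in (ii), take for each $j$ and each $x\in C_j$ a well-order of $U$ that begins with $s_jxs$, with repetitions deleted. Let $c(B)$ collect the first points of $B$ in these well-orders. This choice satisfies $(\alpha)$. It satisfies $(\rho)$ because $c(B)\subseteq A\subseteq B$ forces $A$ and $B$ to have the same first point in each order. Each sequence $s_jxs$ is complete, so $c(A_i)\subseteq C_i$. Finally, each $x\in C_i$ is the first point of $A_i$ in the order attached to $i$ and $x$.
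\end{proof}

\subsection{Lifting of $(\alpha,\gamma)$ and of $(\alpha,\gamma,\rho)$}

Given sets $D(x)\subseteq[k]$ for $x\in U$, put
\[
x\prec_D y\quad\Longleftrightarrow\quad D(y)\subsetneq D(x)\ \text{ and }\ \up(\{y\})\subseteq D(x).
\]
This relation is transitive and Noetherian.

\begin{theorem}\label{lift:AG}
{\upshape(i)} An $(\alpha,\gamma)$-lifting exists if and only if some Noetherian relation $\prec$ has $\max_\prec A_i=C_i$ for all $i$.

{\upshape(ii)} An $(\alpha,\gamma,\rho)$-lifting exists if and only if there is a map $D$ such that, for all $j$,
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $C_j=\{x\in A_j:j\notin D(x)\}$;
\item for each $x\in A_j\setminus C_j$ there is $y\in A_j$ with $x\prec_Dy$.
\end{enumerate}
In that case $\max_{\prec_D}$ is such a lifting.
\end{theorem}

\begin{proof}
For necessity in (i), let $c$ be a lifting and put $N(x)=\tau_U(x)\cup\bigcup\{A_i:x\in C_i\}$. By $(\gamma)$, $x\in c(N(x))$. Let $x\prec y$ mean $y\notin N(x)$. Then $y$ precedes $x$ in the well-order of $U$, so $\prec$ is Noetherian. If $x\in C_i$, then $A_i\subseteq N(x)$. If $x\in A_i\setminus C_i$, then $A_i\not\subseteq N(x)$ by $(\alpha)$. Thus $\max_\prec A_i=C_i$.

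For necessity in (ii), put $D(x)=\{i:x\notin c(A_i\cup\{x\})\}$, so that (a) holds. Given $x\in A_j\setminus C_j$, let
\[
N=\{x\}\cup\bigcup\{A_i:i\notin D(x)\},\qquad B=N\cup A_j.
\]
We have $x\in c(N)$ by $(\gamma)$ and $x\notin c(B)$ by $(\alpha)$. So $(\rho)$ yields a point $y\in c(B)\setminus N$. Then $y\in A_j$ and $\up(\{y\})\subseteq D(x)$. If $i=j$ or $i\notin D(x)$, then $A_i\cup\{y\}\subseteq B$, and $i\notin D(y)$ by $(\alpha)$. As $j\in D(x)$, we get $x\prec_Dy$.

For sufficiency use $\max_\prec$ and $\max_{\prec_D}$, respectively. In (ii), a point $x\in C_j$ is maximal in $A_j$ because $j\in\up(\{y\})\setminus D(x)$ for every $y\in A_j$. The other points of $A_j$ are not maximal, by (b).
\end{proof}

\subsection{Lifting of $(\rho)$}

Say that $J$ \emph{admits} the index $j$ if $C_J\subseteq A_j$. Two index sets \emph{merge} if each admits every member of the other. The \emph{derivable} sets form the least family that contains the singletons and contains $I\cup J$ whenever $I$ and $J$ are derivable and merge.

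\begin{theorem}\label{lift:R}
A $(\rho)$-lifting exists if and only if every derivable $J$ satisfies:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $C_J\neq\emptyset$;
\item if $C_J\subseteq A_i\subseteq A_J$, then $C_i\subseteq C_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
For necessity, let $c$ be a lifting. We show by induction that each derivable $J$ has $A_J\neq\emptyset$ and $c(A_J)\subseteq C_J$. By $(\rho)$, this property implies
\begin{equation}\label{eq:interval}
c(B)\subseteq C_J\quad\text{whenever}\quad C_J\subseteq B\subseteq A_J.
\end{equation}
Singletons have the property. If $I$ and $J$ have it and merge, then $B=A_{I\cup J}$ includes the nonempty set $C_I\cup C_J$. Two uses of \eqref{eq:interval} give $c(B)\subseteq C_{I\cup J}$. This completes the induction, and (a) and (b) follow.

For sufficiency, let $\mathcal J(B)$ be the family of derivable $J$ with $C_J\subseteq B\subseteq A_J$. Any two members merge, and their union is again a member. Put $c(B)=C_J$ for the largest member $J$, and put $c(B)=B$ if the family is empty. By (a) this is a total choice. The largest member of $\mathcal J(A_i)$ contains $i$, so $c(A_i)=C_i$ by (b).

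Suppose $c(B)\subseteq A\subsetneq B$. Then $\mathcal J(B)$ is nonempty, and its largest member also lies in $\mathcal J(A)$. Hence $c(A)\subseteq c(B)$.
\end{proof}

\subsection{Lifting of $(\gamma)$}

\begin{definition}
A \emph{witness map} assigns a point $w(x,j)\in A_j$ to each $j$ and each $x\in A_j\setminus C_j$, in such a way that
\[
x\in C_i\ \text{ and }\ A_i\subseteq A_j\quad\Longrightarrow\quad w(x,j)\notin A_i.
\]
We view it as a graph with an arc labelled $j$ from $x$ to $w(x,j)$. A walk with label set $J$ is \emph{confined} if all its points lie in $A_J$. Walks may repeat points.
\end{definition}

\begin{theorem}\label{lift:G}
A $(\gamma)$-lifting exists if and only if some witness map has no infinite confined walk.
\end{theorem}

\begin{proof}
For necessity, let $c$ be a lifting and $x\in A_j\setminus C_j$. Let $N$ be the union of the tails $\tau_{A_J}(x)$ with $j\in J$ and $x\in A_J$, and of the menus $A_i\subseteq A_j$ with $x\in C_i$. These are finitely many subsets of $A_j$, and $x$ is chosen from each. So $x\in c(N)$ by $(\gamma)$, and hence $N\ne A_j$. Pick $w(x,j)\in A_j\setminus N$. A confined walk with label set $J$ descends in the well-order of $A_J$, so it is finite.

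For sufficiency, reject $x$ from $B$ exactly when some $j\in\up(B)$ has $x\notin C_j$ and $w(x,j)\in B$. If all points of $B$ were rejected, $B$ would contain an infinite confined walk. So we have defined a total choice. If $x\in A\cap B$ is rejected from $A\cup B$, the responsible witness lies in $A$ or in $B$, and $x$ is rejected there too. This proves $(\gamma)$. The points of $A_i\setminus C_i$ are rejected from $A_i$ through $j=i$. Those of $C_i$ are not rejected, by the definition of a witness map.
\end{proof}

\subsection{Lifting of $(\gamma,\rho)$}

Here a lifting is described by one partial order on each intersection of menus. The necessity proof adapts the transitive filtration of modal logic (see~\cite{BRV01}).

\begin{theorem}\label{lift:GR}
A $(\gamma,\rho)$-lifting exists if and only if there are transitive Noetherian relations $\prec_J$ on the sets $A_J$ such that:
\begin{enumerate}[label=\upshape(\alph*),nosep]
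\item if $I\subseteq J$, $x\prec_Iy$ and $x,y\in A_J$, then $x\prec_Jy$;
\item for each $x\in A_j\setminus C_j$ there is $y$ with $x\prec_{\{j\}}y$;
\item if $A_i\subseteq A_J$, then no $x\in C_i$ and $y\in A_i$ satisfy $x\prec_Jy$.
\end{enumerate}
\end{theorem}

\begin{proof}
For necessity, let $c$ be a lifting. For $Y\subseteq U$ define
\begin{align*}
\Diamond_JY&=\{x\in A_J: x\notin c(B)\text{ whenever }\{x\}\cup(Y\cap A_J)\subseteq B\subseteq A_J\},\\
\cl_JY&=(Y\cap A_J)\cup\Diamond_JY.
\end{align*}
Both operators are monotone. We have $\Diamond_J\emptyset=\emptyset$, and $\Diamond_J$ preserves finite unions by $(\gamma)$. Moreover,
\begin{align}
A_J\cap\Diamond_IY&\subseteq\Diamond_JY\qquad\text{if $I\subseteq J$ and $Y\subseteq A_J$},\label{eq:mono}\\
\Diamond_J\cl_JY&\subseteq\Diamond_JY.\label{eq:trans}
\end{align}
Inclusion \eqref{eq:mono} follows from $A_J\subseteq A_I$. For \eqref{eq:trans}, let $x\in\Diamond_J\cl_JY$ and $\{x\}\cup(Y\cap A_J)\subseteq B\subseteq A_J$. Put $B'=B\cup\Diamond_JY$. Neither $x$ nor any point of $\Diamond_JY$ is chosen from $B'$. So $c(B')\subseteq B\subseteq B'$, and $(\rho)$ gives $x\notin c(B)$.

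Define families $\Y_J$ by downward induction on $J$. The family $\Y_J$ consists of the tails of $A_J$ and of the sets $\cl_{J'}Y$ with $J'\supsetneq J$ and $Y\in\Y_{J'}$. For $x,y\in A_J$ put
\[
x\prec_Jy\quad\Longleftrightarrow\quad\text{for all }Y\in\Y_J,\ \ y\in\cl_JY\text{ implies }x\in\Diamond_JY.
\]
This relation is transitive, since $\Diamond_JY\subseteq\cl_JY$. For $Y=\tau_{A_J}(x)$ we have $x\notin\Diamond_JY$. Hence $x\prec_Jy$ implies that $y$ precedes $x$ in the well-order of $A_J$, and $\prec_J$ is Noetherian.

To prove (a), let $I\subsetneq J$ and $x\prec_Iy$ with $x,y\in A_J$. Suppose $y\in Y'=\cl_JY$ with $Y\in\Y_J$. Then $Y'\in\Y_I$ and $y\in\cl_IY'$, so $x\in\Diamond_IY'$. By \eqref{eq:mono} and \eqref{eq:trans}, $x\in\Diamond_JY$.

To prove (b), let $J=\{j\}$. The family $\Y_J$ is a finite union of chains, each the image of a family of tails under a monotone map. Every nonempty part of such a chain has a largest member. Therefore
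\[
N=\bigcup\{\cl_JY:Y\in\Y_J,\ x\notin\Diamond_JY\}
\]
is the union of finitely many of the displayed sets. By \eqref{eq:trans} and the preservation of finite unions, $x\notin\Diamond_JN$. But $x\in\Diamond_JA_j$, so there is a point $y\in A_j\setminus N$. It satisfies $x\prec_Jy$.

To prove (c), we may assume by (a) that $J=\up(A_i)$. Then $A_i=A_J\in\Y_J$. Every $y\in A_i$ lies in $\cl_JA_i$, while no $x\in C_i$ lies in $\Diamond_JA_i$.

For sufficiency, let $c(B)$ be the set of $\prec_{\up(B)}$-maximal points of $B$, where $\prec_\emptyset$ is the empty relation. Conditions (a)--(c) give $c(A_i)=C_i$. By (a),
\[
x,y\in A\subseteq B\ \text{ and }\ x\prec_{\up(B)}y\quad\Longrightarrow\quad x\notin c(A).
\]
This gives $(\gamma)$, since a point above $x$ in a union of two menus lies in one of them. It also gives $(\rho)$, since each $x\in B\setminus c(B)$ has $x\prec_{\up(B)}y$ for some $y\in c(B)$.
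\end{proof}

Only the relations for singletons need to be specified. Given sets of arcs ${\to_{\{j\}}}\subseteq A_j\times A_j$, labelled $j$, define the \emph{generated relations} $\lhd_J$ recursively. Let $\lhd_J$ be the transitive closure of $\to_J$, where
\[
{\to_J}=(A_J\times A_J)\cap\bigcup_{j\in J}{\lhd_{J\setminus\{j\}}}\qquad\text{for }|J|\ge2.
\]

\begin{lemma}\label{lem:gen}
{\upshape(i)} A $(\gamma,\rho)$-lifting exists if and only if, for some sets of arcs, the generated relations are Noetherian and satisfy {\upshape(b)} and {\upshape(c)} of Theorem~\ref{lift:GR}.

{\upshape(ii)} If $x\lhd_Jy$, there is a walk from $x$ to $y$, with some label set $I\subseteq J$, that is a single arc or has an inner point in $A_I$.
\end{lemma}

\begin{proof}
(i) Given relations $\prec_J$ as in Theorem~\ref{lift:GR}, take ${\to_{\{j\}}}={\prec_{\{j\}}}$. Induction gives ${\lhd_J}\subseteq{\prec_J}$, and the conditions follow. Conversely, generated relations are transitive, and they satisfy (a), as one sees by adding one index at a time.

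(ii) Use induction on $|J|$, and take a $\to_J$-path from $x$ to $y$. If it has one step, that step is an arc or is covered by the induction hypothesis. Otherwise expand each step into a walk. An inner point of the path lies in $A_J$, hence in $A_I$.
\end{proof}

\section{The satisfiability problem under axioms of consistency}\label{sec:sat}

We now recall the language of~\cite{CGW17} and turn the lifting theorems into complexity bounds.

\subsection{Syntax of $\BSTC$}

\emph{Set terms} are built from set variables, the constant $\varnothing$, and singletons $\{x\}$ of individual variables, by means of $\cup$, $\cap$, $\setminus$ and a unary symbol $\ch$. A term $\ch(T)$ is a \emph{choice term}. \emph{Atoms} have the form $T=T'$ or $T\subseteq T'$, and \emph{formulae} are Boolean combinations of atoms. The \emph{size} of a formula is its number of symbols.

\subsection{Semantics of $\BSTC$}

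An interpretation has a nonempty universe $U$. It sends individual variables to points, set variables to subsets of $U$, and $\ch$ to a total choice on $U$. As in~\cite{CGW17}, the arguments of $\ch$ in a formula must denote nonempty sets in any model of it. In the \emph{$\F$-semantics}, the total choice must satisfy the axioms in $\F$.

\subsection{The decision problem for $\BSTC$-formulae}

Fix a formula $\varphi$ of size $n$ with choice terms $\ch(T_1),\dots,\ch(T_k)$, possibly nested. We may assume $k\ge1$. A \emph{place} is a $\{0,1\}$-valued map $\pi$ on the terms and subterms of $\varphi$ that respects $\varnothing,\cup,\cap,\setminus$ and has $\pi(\ch(T_i))\le\pi(T_i)$ for all $i$.

\begin{definition}
Let each point $u$ of a set $U$ carry a place $\pi_u$, and read each term $T$ as the set $\{u:\pi_u(T)=1\}$. Let $A_i$ and $C_i$ be the readings of $T_i$ and $\ch(T_i)$. We call $U$ a \emph{diagram} if every singleton term is read as a singleton, every $C_i$ is nonempty, and $\varphi$ is true. A diagram is \emph{small} if it has at most $n$ points.
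\end{definition}

By induction on terms, $\varphi$ has an $\F$-model with universe $U$ if and only if $U$ can be made into a diagram whose table $(A_i,C_i)$ has an $\F$-lifting.

A \emph{kernel} $K$ of a diagram $U$ consists of the point of each singleton term, one point of each $C_i$, and one counterexample to each false atom. It is a small diagram. Every set between $K$ and $U$ is a diagram with the same true atoms.

A place is \emph{free} for a small diagram $K$ if it vanishes on singleton terms and violates no atom true in $K$. Adding points with free places to $K$ gives a diagram with the same true atoms. Let $K^+$ result from adding one point for each free place, so that $|K^+|\le n+2^n$. If $K$ is a kernel of $U$, then all points of $U\setminus K$ have free places.

We call $\varphi$ \emph{padded} if it contains all atoms $T_i\subseteq T_j$ and $\ch(T_i)\subseteq\ch(T_j)$. Conjoining tautologies achieves this at polynomial cost.

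\subsubsection{\WARP-, $(\alpha)$- and $(\alpha,\rho)$-semantics}

Take a model with universe $U$, choice $c$ and kernel $K$.

Under \WARP, restrict $c$ to the menus included in $K$. Since $A_i\cap K$ meets $C_i$, \WARP\ gives $c(A_i\cap K)=C_i\cap K$. So $K$ itself carries a model. A small diagram and a total preorder on it form a polynomial certificate.

Under $(\alpha)$, add to $K$ the entries of the sequence $s$ of Theorem~\ref{lift:A}, and one point from each nonempty difference $A_i\setminus A_j$. The inclusions among the $A_i$ are unchanged in the resulting diagram, so (a) and (b) still hold. Under $(\alpha,\rho)$, add instead the entries of $s,s_1,\dots,s_k$. Then (a) and (c) still hold. In both cases at most $k+k(k-1)=k^2$ points are added. The diagram and the sequences form a certificate that can be checked in polynomial time.

For hardness, replace each variable $p$ of a propositional formula by the atom $\{x\}\subseteq X_p$. A one-point universe satisfies all the axioms, so satisfiability is preserved. We have proved:

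\begin{theorem}\label{thm:NP}
Satisfiability is NP-complete under the \WARP-, the $(\alpha)$- and the $(\alpha,\rho)$-semantics. A satisfiable formula of size $n$ with $k\ge1$ choice terms has a model with at most $n$ points in the first case, and at most $n+k^2$ points in the other two.\qed
\end{theorem}

\begin{example}
The quadratic order cannot be lowered. With auxiliary variables for partial unions, a formula of size $O(m)$ can say that $X_1,\dots,X_m$ are disjoint subsets of $S$, that $Y_1,\dots,Y_m$ are disjoint, and that
\[
p\notin\ch(X_i\cup\{p\}),\qquad p\in\ch((S\setminus Y_i)\cup\{p\})\qquad(i\in[m]).
\]
By $(\alpha)$ every $X_i$ meets every $Y_j$, so a model has at least $m^2$ points. For an $(\alpha,\rho)$-model, let $S$ be a grid with rows $X_i$ and columns $Y_j$, and let $p$ be a new point. Choose the first points of $m$ linear orders, the $j$th of which lists $Y_j$, then $p$, then the rest.
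\end{example}

\subsubsection{$(\rho)$-semantics}

\paragraph{Upper bound.}
Let $\varphi$ be padded. We claim that it is satisfiable if and only if the table of $K^+$ satisfies the conditions of Theorem~\ref{lift:R} for some small diagram $K$. Sufficiency is immediate.

Conversely, let $K$ be a kernel of a model $U$. All places of $U$ occur in $K^+$. So any inclusion between intersections of terms that holds in $K^+$ holds in $U$. Hence a set $J$ derivable in $K^+$ is derivable in $U$, and $C_J$ is nonempty in $U$ and therefore in $K^+$. If $C_J\subseteq A_i\subseteq A_J$ in $K^+$, the same holds in $U$. Then $C_i\subseteq C_j$ in $U$ for all $j\in J$. These inclusions are atoms of $\varphi$, so they hold in $K^+$. This proves the claim.

The points of $K^+$ can be enumerated in polynomial space. A set with several elements is derivable exactly when it is the union of two derivable proper subsets that merge. This recursion has depth at most $k$, so the whole test runs in polynomial space.

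\paragraph{Lower bound.}
Truth of formulae $Q_1v_1\cdots Q_mv_m\,\psi$, with $m\ge1$ and $\psi$ in conjunctive normal form, is PSPACE-complete~\cite{SM73}. We build a finite table that has no $(\rho)$-lifting exactly when such a formula is true.

The indices are the $2m$ literals and the following \emph{gates}: $t_i$, of level $2i$, for $0\le i\le m$; and $g_\ell$, of level $2i-1$, for $\ell\in\{v_i,\neg v_i\}$. A set $J$ \emph{supports} a gate if it contains a literal and meets the relevant requirement below.
\begin{itemize}[nosep]
\item For $t_m$: $J$ contains a literal from every clause of $\psi$.
\item For $g_\ell$ with $\ell\in\{v_i,\neg v_i\}$: $t_i\in J$.
\item For $t_{i-1}$: $J$ contains at least one of $g_{v_i},g_{\neg v_i}$ if $Q_i=\exists$, and both if $Q_i=\forall$.
\end{itemize}
We want $J$ to admit a literal $\ell$ exactly when $J\neq\{g_{\neg\ell}\}$. We want it to admit a gate $j$ exactly when it contains $j$, contains a gate of smaller level, or supports $j$. For each index $j$, this condition has the form ``$J$ meets every $S\in\mathcal S_j$''. Here $\mathcal S_j$ is a nonempty family, computable in polynomial time, of index sets that contain both $j$ and $t_0$.

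Take points $o$, $o'$, and $p_{j,S}$ for all $j$ and $S\in\mathcal S_j$. Let $A_i$ consist of all points except the $p_{i,S}$, and put
\[
C_{t_0}=\{o'\},\qquad C_i=\{o\}\cup\{p_{j,S}:i\notin S\}\quad(i\ne t_0).
\]
Then $C_i\subseteq A_i$, and $C_J\subseteq A_j$ holds exactly when $J$ meets every $S\in\mathcal S_j$, as wanted. The $A_i$ are pairwise incomparable, so condition (b) of Theorem~\ref{lift:R} holds trivially. Condition (a) fails exactly when some derivable set properly includes $\{t_0\}$.

We use the following observation.
\begin{quote}
$(*)$ If $j$ is a gate and $J\supsetneq\{j\}$ is derivable, then some derivable $I\subseteq J$ supports $j$. If $j=g_\ell$, we may also require $\neg\ell\notin I$.
\end{quote}
Indeed, take a minimal derivable subset of $J$ that properly includes $\{j\}$. By minimality it arises from merging $\{j\}$ with a derivable $I\not\ni j$. The set $\{j\}$ contains no literal and so supports nothing. Hence all gates in $I$ have larger level than $j$, and $\neg\ell\notin I$ if $j=g_\ell$. Since $I$ admits $j$, it must support $j$.

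Let $\sigma$ be an assignment to $v_1,\dots,v_i$, viewed as a set of literals. We claim that $Q_{i+1}v_{i+1}\cdots Q_mv_m\,\psi$ is true under $\sigma$ if and only if some derivable set contains $t_i$, contains a literal, and contains no literal contradicting $\sigma$. Both directions go by downward induction on $i$.

Suppose such a set exists. By $(*)$ it has a derivable subset supporting $t_i$. If $i=m$, this shows that $\sigma$ satisfies $\psi$. If $i<m$, the subset contains one or both gates $g_\ell$ of $v_{i+1}$, as $Q_{i+1}$ requires. Applying $(*)$ to each of them gives a set as in the claim for $\sigma\cup\{\ell\}$, and the induction hypothesis applies.

Suppose the formula is true under $\sigma$. We construct the set so that it has no gate of level below $2i$. If $i=m$, merge the literals of $\sigma$ one at a time, and then merge with $\{t_m\}$. If $i<m$, take the set for $\sigma\cup\{\ell\}$, for one or both literals $\ell$ of $v_{i+1}$ as $Q_{i+1}$ requires, and merge it with $\{g_\ell\}$. In the universal case the two results merge, since each contains a gate of level $2i+1$ and supports both gates of that level. Finally merge with $\{t_i\}$.

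The claim for $i=0$, together with $(*)$, shows that the table has no lifting exactly when the quantified formula is true. Name the points by pairwise distinct individual variables, and write the table as a conjunction of equations $\ch(\{\dots\})=\{\dots\}$. Axiom $(\rho)$ survives restriction to a smaller universe, so this conjunction is satisfiable exactly when a lifting exists. Since PSPACE is closed under complement, we obtain:

\begin{theorem}\label{thm:R}
Satisfiability under the $(\rho)$-semantics is PSPACE-complete. So is the problem of deciding whether an explicitly listed table on a finite universe has a $(\rho)$-lifting.\qed
\end{theorem}

\subsubsection{Two tools for the remaining lower bounds}

We regard membership in a set term $V$ as a \emph{bit} of a point. Write $X\cap V^1$ for $X\cap V$, and $X\cap V^0$ for $X\setminus V$. The points of $X$ whose bits satisfy a given Boolean formula are described by a term of polynomial size.

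\paragraph{Rules.}
A \emph{rule} $r$ consists of choice-free terms $X$ (source), $Y$ (target) and $R$ (region), and a list of pairs $(V,V')$ of bits. A point $y$ \emph{matches} $x$ if, for each listed pair, bit $V'$ of $y$ equals bit $V$ of $x$. Let $O_r$ be a new set variable. The \emph{menus of $r$} are its \emph{main menu} $M_r=R\cup O_r$ and its \emph{guards}
\[
(R\setminus Y)\cup O_r\qquad\text{and}\qquad(X\cap V^b)\cup(Y\cap (V')^{1-b})\cup O_r,
\]
for all listed pairs and $b\in\{0,1\}$. To \emph{impose} $r$ is to assert
\[
X\cup Y\subseteq R,\qquad X\cap Y=\varnothing,\qquad X\cap\ch(M_r)=\varnothing,\qquad X\cap G\subseteq\ch(G)\ \text{ for each guard }G.
\]
We also write $r$ for the index of $M_r$.

Suppose a model of these assertions comes with a witness map. For $x\in X$, the point $w(x,r)$ avoids every guard that contains $x$. Hence
\begin{equation}\label{eq:rule}
w(x,r)\text{ lies in $Y$ and matches $x$.}
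\end{equation}

When building a model, we interpret each $O_r$ as a new point that belongs to no other set variable. We draw one arc labelled $r$ from each $x\in X$ to a matching point of $Y$. The \emph{standard table} chooses $M_r\setminus X$ from $M_r$, and chooses everything from every other menu. It satisfies the assertions about $\ch$ above, and it has the following property.
\begin{quote}
$(\dagger)$ Let $A_i$ be a menu of $r$. Every $A_j\supseteq A_i$ is a menu of $r$, and no arc labelled $r$ leads from $C_i$ to $A_i$.
\end{quote}
The first part holds because of the new point. For the second, no point chosen from $M_r$ starts such an arc, and an arc labelled $r$ that starts in a guard of $r$ ends outside it.

\paragraph{Games.}
A \emph{game} has bit strings of a fixed length as \emph{positions}. It is given by an initial position and Boolean formulae $\mathrm{Fin}(u)$ and $\mathrm{Move}(u,u_0,u_1)$. A \emph{winning tree} is a finite tree labelled by positions, with the initial position at the root. Its leaves are exactly the nodes that satisfy $\mathrm{Fin}$. Every other node has two children, with which it satisfies $\mathrm{Move}$.

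An alternating machine gives a game on its configurations: $u_0,u_1$ are the two successors of a universal configuration, or two copies of one successor of an existential configuration. By~\cite{CKS81}, alternating polynomial time, polynomial space and exponential space equal PSPACE, EXPTIME and 2EXPTIME, respectively. Hence the existence of a winning tree is EXPTIME-hard. It is PSPACE-hard for games supplied with a unary bound $m$ on the number of moves in any play.

For $q\ge2$, the formula $\Gamma_q$ uses pairwise disjoint \emph{layers} $L_{i,d}$, where $i\in\mathbb Z_q$ and $d\in\{0,1\}$. Further set variables give each point three strings $u,u_0,u_1$. Let $P_i$ be the set of points of $L_{i,0}\cup L_{i,1}$ where $\mathrm{Fin}(u)$ fails. The formula says that some point of $L_{0,0}$ has the initial position as its string $u$, and that $\mathrm{Move}$ holds throughout each $P_i$. For all $i$ and $d$ it imposes a \emph{tree rule} with source $P_i$, target $L_{i+1,d}$ and region $P_i\cup L_{i+1,d}$. This rule matches $u_d$ at the source with $u$ at the target.

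By \eqref{eq:rule}, unfolding a witness map along the tree rules from the initial point gives a winning tree, provided no branch is infinite. Conversely, a winning tree interprets the layers and strings. The root goes in $L_{0,0}$, and a $d$th child at depth $i$ goes in $L_{i\bmod q,\,d}$.

\subsubsection{$(\alpha,\gamma)$- and $(\alpha,\gamma,\rho)$-semantics}

\paragraph{Upper bounds.}
The two procedures follow the fixed-point and depth-first methods familiar from modal logic~\cite{BRV01}.

For $(\alpha,\gamma)$, try every small diagram $K$, and mark points of $K^+$ one at a time for as long as possible. A point $x$ may be marked if, for each $j$ with $x\in A_j\setminus C_j$, some marked $y\in A_j$ lies outside $\bigcup\{A_i:x\in C_i\}$. Accept if all of $K$ gets marked. This takes exponential time.

On acceptance, the marked points form a diagram. Put $x\prec y$ if $y$ was marked before $x$ and lies outside $\bigcup\{A_i:x\in C_i\}$. Then Theorem~\ref{lift:AG}(i) gives a lifting. Conversely, let $K$ be a kernel of a model $U$, and take $\prec$ from that theorem. Represent each point of $K$ by itself, and every other point of $U$ by the added point of $K^+$ with the same place. Noetherian induction along $\prec$ shows that all representatives get marked.

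For $(\alpha,\gamma,\rho)$, guess a small diagram $K$ and sets $D(x)$ for $x\in K$. The \emph{candidates} are the points of $K$ and the pairs of a free place and a value of $D$. All of them are required to obey condition (a) of Theorem~\ref{lift:AG}(ii). Call a candidate $x$ \emph{grounded} if, for each $j$ with $x\in A_j\setminus C_j$, some grounded candidate $y\in A_j$ has $x\prec_Dy$. Accept if all points of $K$ are grounded. Since $|D|$ decreases, the recursion has depth at most $k+1$, and polynomial space suffices.

On acceptance, the grounded candidates form a diagram that satisfies (a) and (b). Conversely, in a model with kernel $K$ and a map $D$ as in the theorem, induction on $|D(x)|$ shows that the candidate representing each point $x$ is grounded.

\paragraph{Lower bounds.}
In an $(\alpha,\gamma)$-model of $\Gamma_q$, take $\prec$ from Theorem~\ref{lift:AG}(i), and choose $w(x,j)\in A_j$ with $x\prec w(x,j)$. This is a witness map with no infinite walk, so a winning tree exists.

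Conversely, take a winning tree and $q=2$, and let $x\prec y$ mean that $y$ is a child of $x$. In the main menu of the rule for $(i,d)$, the only point above a given $x\in P_i$ is its $d$th child. That child lies outside every guard of the rule that contains $x$. So $\max_\prec$ satisfies $\Gamma_2$.

If plays have at most $m$ moves, take $q=m+2$ and let $x\prec y$ mean that $y$ is a proper descendant of $x$. A rule with nonempty source now involves only two consecutive depths, so the same check applies. Here $\prec$ is transitive, and the model also satisfies $(\rho)$. In view of Theorem~\ref{lift:AG}, we conclude:

\begin{theorem}\label{thm:AG}
Satisfiability is EXPTIME-complete under the $(\alpha,\gamma)$-semantics and PSPACE-complete under the $(\alpha,\gamma,\rho)$-semantics. These problems coincide with satisfiability by a rationalizable choice and by a quasi-transitively rationalizable choice, respectively.\qed
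\end{theorem}

\subsubsection{$(\gamma)$-semantics}

\paragraph{Upper bound.}
Let $\varphi$ be padded. Take a model $U$ with kernel $K$, and a witness map $w$ with no infinite confined walk. We compress $U$ to exponential size, using a resetting memory in the style of Miyano and Hayashi~\cite{MH84}.

Along a walk, maintain a set $\Delta\subseteq[k]$. A step labelled $j$ and ending in $y$ is \emph{quiet} if $y\in A_i$ for all $i\in\Delta$. A quiet step replaces $\Delta$ by $\Delta\cup\{j\}$, and any other step resets $\Delta$ to $\emptyset$. An infinite run of quiet steps would be confined once $\Delta$ has stabilized. So the pairs $(x,\Delta)$ have ordinal ranks that decrease along quiet steps. Note also that a confined walk in any diagram has at most one reset: afterwards, $\Delta$ contains only labels of that walk.

An \emph{excursion} is a finite walk of positive length that starts in $K$ and does not return to $K$. Its \emph{record} lists
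\begin{itemize}[nosep]
\item its first point, its label set, and the set of $i$ such that all its points lie in $A_i$;
\item the place of its last point $x$, and the value of $\Delta$ reached from $\emptyset$.
\end{itemize}
Its rank is that of $(x,\Delta)$. Represent each record by an excursion of least rank, and each point of $K$ by the walk of length zero.

Let $U'$ consist of $K$ and the records, each record carrying the place it lists. This is a diagram with at most $n+n2^n8^k$ points. To define $w'(z,j)$, extend the representative of $z$ by the arc labelled $j$. Take the endpoint if it lies in $K$, and the record of the extended walk otherwise. Each arc of $w'$ has the label and end places of an arc of $w$, and padding preserves the inclusions among the $A_i$. So $w'$ is a witness map.

Suppose $w'$ has an infinite confined walk. First assume that it visits $K$ infinitely often. Along a segment between consecutive visits, induction shows that the first three entries of the current record describe the part of the segment traversed so far. So $U$ contains a walk with the same ends, the same label set and the same enclosing menus as the segment. Joining these walks gives an infinite confined walk in $U$, a contradiction.

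Otherwise the walk eventually stays among the records. Their entries $\Delta$ follow the update rule, so eventually all steps are quiet. Since representatives have least rank, their ranks then decrease forever, which is also impossible.

It therefore suffices to guess a diagram of exponential size and a witness map on it. One then checks, for each $J$, that the arcs with labels in $J$ form no cycle inside $A_J$. This is a NEXPTIME procedure.

\paragraph{Lower bound.}
The following problem is NEXPTIME-complete~\cite{BFL91}. Given a Boolean formula $\theta(z,a_1,a_2,a_3,b_1,b_2,b_3)$, where $z$ is a string of bits, the $a_i$ are strings of $s$ bits and the $b_i$ are bits, decide whether some $f\colon\{0,1\}^s\to\{0,1\}$ makes
\[
\theta(z,a_1,a_2,a_3,f(a_1),f(a_2),f(a_3))
\]
true for all $z,a_1,a_2,a_3$. Let $m$ be the number of variables of $\theta$.

Our formula has pairwise disjoint sets $X_0=\{p\},X_1,\dots,X_s$ and $Y_0=\{p'\},Y_1,\dots,Y_m$, with union $Z$. Points carry bits $V_1,\dots,V_m$, which encode an assignment to $\theta$, and further bits $E_1,\dots,E_{s+1}$ and $W$. Let $F$ be the set of points of $Y_m$ whose assignment falsifies $\theta$. We assert that the $E$-string of each point of $F$ is one of the three strings $a_ib_i$ in its assignment. For $b\in\{0,1\}$ we impose these rules.
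\begin{center}
\begin{tabular}{lllll}
\hline
Rule & Source & Target & Region & Bits copied\\ \hline
$r_{h,b}$, $h\in[s]$ & $X_{h-1}$ & $X_h$ & $Z\setminus(F\cap E_h^{1-b})$ & none\\
$r_{s+1,b}$ & $X_s\cap W^b$ & $Y_0$ & $Z\setminus(F\cap E_{s+1}^{1-b})$ & none\\
$r'_{h,b}$, $h\in[m]$ & $Y_{h-1}$ & $Y_h\cap V_h^b$ & $Z$ & $V_1,\dots,V_{h-1}$\\
$r''$ & $F$ & $X_0$ & $Z$ & none\\ \hline
\end{tabular}
\end{center}

Suppose there is a $(\gamma)$-model, and take a witness map from Theorem~\ref{lift:G}. For $a\in\{0,1\}^s$, start at $p$ and follow the rules $r_{h,b}$ that spell $a$. Let $f(a)$ be the bit $W$ of the point reached. The rule $r_{s+1,f(a)}$ continues this walk to $p'$.

If $f$ is not a solution, some falsifying assignment has $b_i=f(a_i)$ for $i=1,2,3$. The rules $r'_{h,b}$ lead from $p'$ to a point $y\in F$ with this assignment. Its $E$-string is $af(a)$ for some $a$. Continue from $y$ to $p$, and then along the walk for $a$ back to $p'$. The only point of $F$ on this closed walk is $y$, and $y$ lies in every region used. Repeating the walk gives an infinite confined walk, a contradiction.

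Conversely, let $f$ be a solution. Let the $X_h$ and the $Y_h$ be the levels of two full binary trees, where $r_{h,b}$ (for $h\le s$) and $r'_{h,b}$ lead to the $b$th child. Give the leaf $a$ of the first tree the bit $W=f(a)$. Give each node of the second tree the $V$-bits of its path. Each point of $F$ has some $b_i\ne f(a_i)$, and we let its $E$-string be such an $a_ib_i$.

By $(\dagger)$, the arcs form a witness map for the standard table. Every infinite walk passes from some $y\in F$ to $p$ and on to $p'$, along labels that spell some $af(a)$. This string differs from the $E$-string of $y$. So $y$ lies outside one of the main menus used, and the walk is not confined. Theorem~\ref{lift:G} now gives a model. Hence:

\begin{theorem}\label{thm:G}
Satisfiability under the $(\gamma)$-semantics is NEXPTIME-complete.\qed
\end{theorem}

\subsubsection{$(\gamma,\rho)$-semantics}

Unfolding the generated relations takes expressions of exponential size, and this costs one more exponential. Kazakov~\cite{Kaz08} found a comparable effect for role inclusions in description logics.

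\paragraph{Upper bound.}
We use the theorem of Sattler and Vardi~\cite{SV01}: satisfiability is decidable in exponential time for the modal $\mu$-calculus extended with nominals and a universal modality. A nominal is a propositional letter true at exactly one point.

Translate set variables and choice terms into propositional letters, and singleton terms into nominals. With the universal modality, a formula of polynomial size says that the structure is a diagram for $\varphi$. Take one basic modality $[j]$ for each $j\in[k]$, and let $\to_{\{j\}}$ be the restriction of its relation to $A_j$. The boxes of the generated relations are then defined by
\begin{align*}
[\to_{\{j\}}]\psi&:=A_j\Rightarrow[j](A_j\Rightarrow\psi),\\
[\to_J]\psi&:=A_J\Rightarrow\bigwedge_{j\in J}[\lhd_{J\setminus\{j\}}](A_J\Rightarrow\psi)\qquad(|J|\ge2),\\
[\lhd_J]\psi&:=\nu\xi.\,[\to_J](\psi\wedge\xi),
\end{align*}
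with a fresh variable $\xi$ each time. The recursion has depth $O(k)$ and at most $k!$ leaves, and the argument grows by a polynomial additive amount at each level.

The conditions of Lemma~\ref{lem:gen}(i) become the following statements, for all $i,j,J$.
\begin{itemize}[nosep]
\item $\mu\xi.\,[\to_J]\xi$ holds everywhere.
\item $(A_j\wedge\neg C_j)\Rightarrow\langle j\rangle A_j$ holds everywhere.
\item If $A_i\Rightarrow A_J$ holds everywhere, then so does $C_i\Rightarrow[\lhd_J]\neg A_i$.
\end{itemize}
The whole conjunction has size $2^{O(n\log n)}$, and it is satisfiable exactly when $\varphi$ has a $(\gamma,\rho)$-model. So the problem is in 2EXPTIME.

\paragraph{Lower bound.}
Take an alternating machine with a binary tape of $2^s$ cells, where $s$ is polynomial in the input length. We may assume that it branches between two transition functions $\delta_0$ and $\delta_1$. We describe it by a game whose positions have polynomial length and do not contain the tape.

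A position is a \emph{marker} or a \emph{cell}, and has a \emph{phase} in $\mathbb Z_3$. A cell also has an address in $\{0,1\}^s$, a \emph{read bit} and a \emph{write bit}. A play is divided into \emph{rounds}. Each round is a marker followed by one cell for each address, in order. The phase is constant within a round and increases by one between rounds.

The first round writes the initial tape. Each later round simulates one step. Its marker holds the state and the head address, and branches over $\delta_0,\delta_1$ as the state prescribes. Each cell writes what it reads, except at the head address, where the selected transition is applied to the read bit. The new state and head address are carried to the next marker. The final positions are the markers with an accepting state. The formula $\mathrm{Move}$ leaves the read bits free.

Call a winning tree \emph{faithful} if, on every branch, each read bit after the first round equals the bit written at the same address in the preceding round. The machine accepts exactly when a faithful winning tree exists.

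We modify $\Gamma_2$ so as to enforce faithfulness. Let $\mathrm{Mark}_t$ and $\mathrm{Cell}_t$ be the sets of layer points whose position is a marker or a cell of phase $t$. Add sets $Q_{t,1},\dots,Q_{t,s}$ and $Q_{t,s+1}=\{e_t\}$ for $t\in\mathbb Z_3$, disjoint from each other and from the layers. Let $Z$ be the union of these sets and the layers. Put
\[
Q_{t,0}=\mathrm{Cell}_{t+1},\qquad Q_t=Q_{t,0}\cup\dots\cup Q_{t,s},\qquad H_t=\mathrm{Mark}_t\cup\{e_t\}.
\]
Let $W_1,\dots,W_{s+1}$ be the address bits followed by the write bit. Let $E_1,\dots,E_{s+1}$ be the address bits followed by the negated read bit. We assert $\ch(H_t)=H_t$ for each $t$, and replace the tree rules by the following ones.
\begin{itemize}
\item \emph{Entry rules of phase $t$} have source $P_i\cap\mathrm{Mark}_t$, target $L_{i+1,d}\cap\mathrm{Cell}_t$ and region $Z\setminus(Q_t\cup\{e_{t+1}\})$.
\item \emph{Cell rules} have source $P_i\cap\bigcup_t\mathrm{Cell}_t$, target $L_{i+1,d}$ and region $Z$.
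\item The \emph{query rule} $(t,h,b)$, for $h\in[s+1]$ and $b\in\{0,1\}$, has source $Q_{t,h-1}\cap E_h^b$, target $Q_{t,h}$ and region $H_t\cup Q_t\cup(\mathrm{Cell}_t\cap W_h^b)$.
\end{itemize}
Entry and cell rules match $u_d$ with $u$, as before. Query rules copy all $E$-bits if $h\le s$, and copy nothing if $h=s+1$. Thus each cell $y$ of phase $t+1$ starts a \emph{query walk} to $e_t$, whose labels spell its $E$-string. A cell $v$ of phase $t$ lies in all regions of this walk exactly when it \emph{conflicts} with $y$. This means that $v$ has the address of $y$ and writes the opposite of what $y$ reads.

\smallskip
Suppose the formula has a $(\gamma,\rho)$-model, and take relations $\prec_J$ from Theorem~\ref{lift:GR}. Choose $w(x,j)$ with $x\prec_{\{j\}}w(x,j)$. By condition (c), this is a witness map. By (a) and transitivity, a confined walk from $x$ to $y$ with label set $I$ gives $x\prec_Iy$. Unfold $w$ along the entry and cell rules from the initial point.

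The walk between two consecutive markers on a branch is confined. All markers lie in $A_J$, where $J$ is the set of all entry and cell rules. Hence consecutive markers are related by $\prec_J$, and no branch is infinite. We obtain a winning tree.

If it is not faithful, some branch contains a marker $x$ of phase $t$, a cell $v$ of the same round, and a cell $y$ of the next round, such that $v$ conflicts with $y$. Let $I_1$ and $I_2$ be the label sets of the walks from $x$ to $v$ and from $v$ to $y$. Let $I_3$ be the label set of the query walk of $y$. The only entry rule in $I_1$ has phase $t$, and the only one in $I_2$ has phase $t+1$. So all three walks are confined, and
\[
x\prec_{I_1}v\prec_{I_2}y\prec_{I_3}e_t.
\]
The points $v,y,e_t$ lie in $A_{I_2\cup I_3}$, whence $v\prec_{I_2\cup I_3}e_t$. For $I=I_1\cup I_2\cup I_3$ we have $H_t\cup\{v\}\subseteq A_I$, whence $x\prec_Ie_t$. But $x$ is chosen from $H_t$, and $e_t\in H_t$. This contradicts condition (c).

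\smallskip
Conversely, take a faithful winning tree. Add $e_0,e_1,e_2$, a separate query walk for each cell, and the new points of the rules. Use the standard table, and let the arcs generate the relations $\lhd_J$. Indices other than those of main menus have no arcs. The graph is finite and acyclic, so these relations are Noetherian. Condition (b) holds by construction.

We check condition (c). If $A_i$ is a menu of a rule $r$ and $A_i\subseteq A_J$, then by $(\dagger)$ all indices in $J$ belong to menus of $r$. No two arcs labelled $r$ are consecutive, so $\lhd_J$ contains only such arcs. By $(\dagger)$ again, none leads from $C_i$ to $A_i$.

It remains to consider the menus $H_t$. Suppose $H_t\subseteq A_J$ and $x\lhd_Jx'$ with $x,x'\in H_t$, and take a walk from Lemma~\ref{lem:gen}(ii). No arc leaves $e_t$, so $x$ is a marker. The entry rules of phase $t+2$ are not in $J$, because their regions omit $e_t$. Hence the walk reaches no other marker of phase $t$. It must cross the round of $x$, reach a cell $y$ of the next round, and follow the query walk of $y$ to $x'=e_t$.

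By the lemma, some inner point $v$ lies in all the regions used. Among them is the region of an entry rule of phase $t$, so $v\notin Q_t$. No inner point lies in $H_t$. The query regions therefore force $v$ to be a cell of the round of $x$ that conflicts with $y$. This contradicts faithfulness. So (c) holds, and Lemma~\ref{lem:gen}(i) gives a model. We have proved:

\begin{theorem}\label{thm:GR}
Satisfiability under the $(\gamma,\rho)$-semantics is 2EXPTIME-complete.\qed
\end{theorem}

\section{Conclusions}\label{sec:concl}

All four semantics considered in~\cite{CGW17} have an NP-complete satisfiability problem, whatever the number of choice terms. The axioms $(\alpha)$, $(\gamma)$ and $(\rho)$, on the other hand, produce complete problems for five classes between NP and 2EXPTIME. Contraction consistency plays a special role. Adding $(\alpha)$ takes $(\rho)$ from PSPACE to NP, takes $(\gamma)$ from NEXPTIME to EXPTIME, and takes $(\gamma,\rho)$ from 2EXPTIME to PSPACE.

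Two questions remain. The first is the status of $(\beta,\gamma)$, $(\beta,\rho)$ and $(\beta,\gamma,\rho)$, for which we have no lifting theorem. The second concerns finite universes. Our proofs produce finite models for every semantics in the Main Theorem except $(\gamma,\rho)$, so those results also hold for finite satisfiability. For $(\gamma,\rho)$ the lower bound applies to finite universes too, but we have proved the upper bound only when infinite universes are allowed.

\begin{thebibliography}{99}\small

\bibitem{AM81} M.~A. Aizerman and A.~V. Malishevski. General theory of best variants choice: some aspects. \emph{IEEE Transactions on Automatic Control} 26 (1981), 1030--1040.

\bibitem{Arr59} K.~J. Arrow. Rational choice functions and orderings. \emph{Economica} 26 (1959), 121--127.

\bibitem{BFL91} L.~Babai, L.~Fortnow and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity} 1 (1991), 3--40.

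\bibitem{BRV01} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{CGGW16} D.~Cantone, A.~Giarlotta, S.~Greco and S.~Watson. $(m,n)$-rationalizable choices. \emph{Journal of Mathematical Psychology} 73 (2016), 12--27.

\bibitem{CGMW23} D.~Cantone, A.~Giarlotta, P.~Maugeri and S.~Watson. The satisfiability problem for Boolean set theory with a rational choice correspondence. \emph{Proc.\ ICTCS 2023}, CEUR Workshop Proceedings 3587.

\bibitem{CGW17} D.~Cantone, A.~Giarlotta and S.~Watson. The satisfiability problem for Boolean set theory with a choice correspondence. \emph{Proc.\ GandALF 2017}, EPTCS 256. arXiv:1709.02097.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM} 28 (1981), 114--133.

\bibitem{Che54} H.~Chernoff. Rational selection of decision functions. \emph{Econometrica} 22 (1954), 422--443.

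\bibitem{dCR21} G.~de Clippel and K.~Rozen. Bounded rationality and limited data sets. \emph{Theoretical Economics} 16 (2021), 359--380.

\bibitem{FH94} N.~Friedman and J.~Y. Halpern. On the complexity of conditional logics. \emph{Proc.\ KR 1994}, 202--213.

\bibitem{Kaz08} Y.~Kazakov. $\mathcal{RIQ}$ and $\mathcal{SROIQ}$ are harder than $\mathcal{SHOIQ}$. \emph{Proc.\ KR 2008}, 274--284.

\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32 (1984), 321--330.

\bibitem{Roz24} D.~Rozplokhas. LEGO-like small-model constructions for {\AA}qvist's logics. arXiv:2404.18205, 2024.

\bibitem{Sam38} P.~A. Samuelson. A note on the pure theory of consumer's behaviour. \emph{Economica} 5 (1938), 61--71.

\bibitem{SV01} U.~Sattler and M.~Y. Vardi. The hybrid $\mu$-calculus. \emph{Proc.\ IJCAR 2001}, LNCS 2083, 76--91.

\bibitem{Sen71} A.~K. Sen. Choice functions and revealed preference. \emph{Review of Economic Studies} 38 (1971), 307--317.

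\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{Proc.\ STOC 1973}, 1--9.

\end{thebibliography}

\end{document}
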